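# Equilevel Cuts, Slicing, and an Exact Sperner Theorem for Large Distributive Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streit and Garg find a min-cut satisfying a general constraint by evaluating the constraint on each of the $R$ cuts of a *slice*, a distributive lattice of min-cuts. They propose equilevel predicates as the next class to study. We determine how many evaluations can be saved for a black-box equilevel predicate whose level is known: for all sufficiently large $d$, the worst case over slices with $R\le 2^d$ is exactly $\binom{d}{\lfloor d/2\rfloor}$. This follows from an exact extension of Sperner's theorem. For large $d$, a distributive lattice with an antichain of that size has at least $2^d$ elements, and only the Boolean lattice has exactly $2^d$. We extend Erdős's theorem on unions of $k$ antichains in the same way, for fixed $k$ and large $d$. We also determine, up to a constant factor, the threshold in the theorem of Kahn and Saks on widths of distributive lattices.

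## I. Introduction

The min-cuts of a flow network form a distributive lattice [1]. Streit and Garg [2] use this structure to search for min-cuts under additional constraints. For a general constraint $B$, their Algorithm 5 takes a regular predicate, enumerates the $R$ min-cuts satisfying it, and evaluates $B$ on each. They close by suggesting an extension to *equilevel predicates* [3], whose solutions all lie on one level of the lattice.

If $B$ is a black box and its level is unknown, no evaluation can be saved, since any single cut might be the only solution. If the level is known, only the cuts on that level matter. The question is then how much of a slice one level, or more generally one antichain, can occupy.

The network in the NP-hardness proof of [2] gives a candidate for the worst case. It consists of $d$ parallel paths with two unit edges each. Its min-cuts form the Boolean lattice $\mathscr Q_d$, which has $2^d$ elements and a level of size $\binom d{\lfloor d/2\rfloor}$. However, every finite distributive lattice occurs as a lattice of min-cuts, so Sperner's theorem does not exclude worse networks. An asymptotic estimate cannot exclude them either, because other lattices come within a factor $1-O(1/d)$ of $\mathscr Q_d$.

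We prove that $\mathscr Q_d$ is the unique worst case for large $d$. Stated as a lower bound, *a network with $\binom d{\lfloor d/2\rfloor}$ pairwise incomparable min-cuts has at least $2^d$ min-cuts*. Likewise, that many pairwise incomparable sets generate at least $2^d$ sets under union and intersection. Table I lists the results. Logarithms are binary, and $\Sigma(d,k)$ is the sum of the $k$ largest coefficients $\binom dj$.

**Table I.** Our results, for fixed $k$ and sufficiently large $d$, $R$ and $c$.

| Quantity | Earlier bound | This paper |
|---|---|---|
| Largest antichain in a distributive lattice with at most $2^d$ elements | $o(2^d)$ [4] | Exactly $\binom d{\lfloor d/2\rfloor}$ (Thm. VI.1) |
| The same, with at most $R$ elements | $o(R)$ [4] | $R\sqrt{2/(\pi(\log R+\Theta(1)))}$ (Thm. VI.2) |
| Width that forces size/width $\ge c$ | Finite [4] | $\Theta(2^{2c^2/\pi}/c)$ (Cor. VI.3) |
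| Worst-case deterministic evaluations of a black box confined to $k$ known levels, $R\le2^d$ | $2^d$ [2] | Exactly $\Sigma(d,k)$ (Cor. VI.4) |

### A. Organization

Section II discusses earlier work and Section III fixes notation. The argument then has three parts:

- Section IV measures how far conditioning on one irreducible moves a random lattice element relative to an antichain.
- Section V turns this into a width bound that improves with the lattice's distance from being Boolean.
- Section VI derives the exact theorem, gives matching constructions, and returns to slicing.

## II. Related Work

Sperner [5] found the largest antichain in $\mathscr Q_d$. Erdős [6] showed that the largest subset of $\mathscr Q_d$ with no chain of $k+1$ elements has size $\Sigma(d,k)$.

For a general distributive lattice $\mathscr L$ of width $w$, Faigle and Sands [7] proved $|\mathscr L|\ge3w-2$. They conjectured that $|\mathscr L|/w$ tends to infinity with $w$, and Kahn and Saks [4] proved this. Theirs is the closest published result we know. Boolean lattices already appear as the small extremal cases in [7], so we claim no credit for guessing their role. The corresponding problem for down-sets of a given size is treated in [8].

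Our proof borrows several ideas. Splitting the ideals of a poset on a well-chosen element goes back to Linial and Saks [9], although we need an element that is neither rare nor nearly free, where they need a balanced one. Charging the influences of a monotone function along a decision tree is in the spirit of O'Donnell and Servedio [10]. Induction with the Gaussian isoperimetric function is Bobkov's method [11], used here for an inequality in the opposite direction. The link between width and variance is classical for powers of a fixed poset [12].

## III. Preliminaries

We write $X+v$ for $X\cup\{v\}$ and $h$ for the binary entropy function.

### A. Distributive Lattices

By Birkhoff's theorem, a finite distributive lattice $\mathscr L$ can be identified with the ideals of its poset $\mathscr P$ of join-irreducibles. Let $w(\mathscr L)$ be its width, the size of its largest antichain. Put

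$$\ell(\mathscr L)=\log|\mathscr L|,\qquad \omega(\mathscr L)=\text{the width of }\mathscr P.$$

Ideals correspond bijectively to antichains of $\mathscr P$. Hence $\omega\le\ell$, with equality exactly when $\mathscr L$ is Boolean.

An interval $K=[X,Y]$ of $\mathscr L$ is isomorphic to the lattice of ideals of $Y\setminus X$, so $\omega(K)\le\omega(\mathscr L)$. Prescribing the presence or absence of some elements of $\mathscr P$ defines an interval or the empty set.

**Lemma III.1.** *Every interval belongs to a partition of $\mathscr L$ into at most $2\omega+1$ intervals.*

*Proof.* An ideal lies in $[X,Y]$ exactly when it contains the maximal elements of $X$ and omits the minimal elements of $\mathscr P\setminus Y$. These are at most $2\omega$ conditions. Classify the other ideals by the first condition they violate. ∎

We use the uniform case of the FKG inequality [13]: *the mean of a nondecreasing function over a nonempty filter (up-set) of a finite distributive lattice is at least its mean over the whole lattice.*

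For Boolean lattices, put $b_j=2^{-d}\binom dj$ and $r=d-2j$. For $|r|\le\sqrt d$, Stirling's formula gives

$$b_j=\sqrt{\frac2{\pi d}}\,\exp\left(-\frac{r^2+1/2}{2d}+O\Big(\frac{1+r^2}{d^2}\Big)\right).\tag{1}$$

### B. Min-Cuts and Slices

Cuts $(S,T)$ are ordered by inclusion of their source sides. A predicate is *regular* if its solutions are closed under meet and join. The min-cuts satisfying a regular predicate form a distributive lattice, which we call a *slice*.

**Example III.2 (Folklore).** Given a poset $\mathscr P$, take unit edges $s\to v\to t$ for every $v\in\mathscr P$, and add a unit edge $v\to u$ whenever $u<v$. The capacity of $(S,T)$ is $|\mathscr P|$ plus the number of added edges leaving $S$. So $(S,T)$ is a min-cut exactly when $S\setminus\{s\}$ is an ideal.

Thus every finite distributive lattice is a slice, and we work with lattices until Section VI-C.

## IV. Irreducibles Shift Antichains

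We record the position of each lattice element relative to an antichain by a sign.

**Definition IV.1.** A *signing* of $\mathscr L$ is a nondecreasing function $g:\mathscr L\to\{-1,0,1\}$ whose zero set $A$ is an antichain.

Every antichain $A$ has a *canonical signing*, equal to $1$ strictly above a member of $A$, to $0$ on $A$, and to $-1$ elsewhere. Every signing satisfies

$$g(Y)-g(X)\ge 1_A(X)+1_A(Y)\qquad\text{for }X\subsetneq Y.\tag{2}$$

Signings restrict to intervals, and $-g$ is a signing of the dual lattice.

For nonempty $K\subseteq\mathscr L$, let $\mu_K=|K|/|\mathscr L|$ and $a_K=|A\cap K|/|K|$, and let $g_K$ be the mean of $g$ on $K$. Write $a=a_{\mathscr L}$ and $\bar g=g_{\mathscr L}$. Call the signing *$\eta$-uniform* if $\mu_K|a_K-a|\le\eta a$ for every interval $K$.

**Lemma IV.2.** *Let $U$ be a nonempty proper filter of an interval $K$, and let $F=K\setminus U$. Then $g_U-g_F\ge a_U+a_F$.*

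*Proof.* The function equal to $g-1_A$ on $U$ and to $g+1_A$ on $F$ is nondecreasing by (2). By the FKG inequality, its mean on $U$ is at least its mean on $F$. ∎

Applying this repeatedly shows that each halving of an interval from below raises the mean sign by about $a$ or more.

**Lemma IV.3.** *Let $M\subseteq K$ be intervals with the same top.*

1. *There are intervals $K=E_0\supset\dots\supset E_n=M$, all with this top, such that $|E_j|\ge|E_{j-1}|/2$ and $g_{E_j}\ge g_{E_{j-1}}$.*
2. *If the signing is $\eta$-uniform and $\xi=\eta/\mu_M\le1$, then*
$$g_M-g_K\ge a\left((1-\xi)\log\frac{\mu_K}{\mu_M}-2\xi\right).$$

*The dual statements, with $-g$ in place of $g$, hold for intervals with the same bottom.*

*Proof.* Assume $M\ne K$. Write $K=[X_0,Y]$ and $M=[X_n,Y]$, where the ideals $X_j=X_{j-1}+u_j$ form a saturated chain. Put $E_j=[X_j,Y]$ and $F_j=E_{j-1}\setminus E_j$.

The map $Z\mapsto Z+u_j$ injects $F_j$ into $E_j$. Hence $f_j=|F_j|/|E_{j-1}|$ is at most $1/2$. By Lemma IV.2,

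$$g_{E_j}-g_{E_{j-1}}=f_j(g_{E_j}-g_{F_j})\ge f_ja_{E_j}+f_ja_{F_j}.\tag{3}$$

This proves the first statement.

Now let $e_j=\mu_{E_j}$ and $\delta_j=e_j(a_{E_j}-a)$, so that $|\delta_j|\le\eta a$. Then

$$a_{E_j}\ge(1-\xi)a,\qquad f_ja_{F_j}=af_j+\frac{\delta_{j-1}-\delta_j}{e_{j-1}}.$$

Summation by parts gives

$$\sum_{j=1}^n\frac{\delta_{j-1}-\delta_j}{e_{j-1}}=\frac{\delta_0}{e_0}+\sum_{j=1}^{n-1}\delta_j\Big(\frac1{e_j}-\frac1{e_{j-1}}\Big)-\frac{\delta_n}{e_{n-1}}.$$

Since $e_j$ decreases, this has absolute value at most $2\xi a$. Summing (3) therefore gives

$$g_M-g_K\ge(1-\xi)a\sum_j2f_j-2\xi a.$$

By convexity, $2f\ge\log\frac1{1-f}$ on $[0,1/2]$. Hence $\sum_j2f_j\ge\log(e_0/e_n)$, as required. ∎

For $v\in\mathscr P$, let $L^0$ and $L^1$ be the intervals of ideals omitting and containing $v$. Define

$$M^0=\{X\in L^0:X+v\in\mathscr L\},\qquad M^1=\{X+v:X\in M^0\}.$$

Then $M^0$ is an interval with the same top as $L^0$, and $M^1$ is an interval with the same bottom as $L^1$. Put

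$$p_v=\mu_{L^1},\qquad q_v=\mu_{M^0}=\mu_{M^1}\le\min\{p_v,1-p_v\}.$$

We will apply Lemma IV.3 along the route $L^0,M^0,M^1,L^1$. The next lemma compares the resulting variance with the entropy of the split. It matters that its constant exceeds $2$: this surplus is what overcomes the parity effect in (1) when $d$ is odd.

**Lemma IV.4.** *If $0<q\le\min\{p,1-p,1/3\}$, then*
$$p(1-p)\left(2+\log\frac{p(1-p)}{q^2}\right)^2\ge2.17\,h(p).$$

*Proof.* By symmetry assume $p\le1/2$. The function $\phi(p)=\frac1p\log\frac1{1-p}$ has a power series with positive coefficients, so it is increasing and convex. Therefore

$$H(p)=\frac{h(p)}{p(1-p)}=\phi(p)+\phi(1-p)$$

is convex and symmetric, and hence nonincreasing on $(0,1/2]$. Also $H(1/3)=\frac92\log3-3<4.14$, so $2.17\,H(1/3)<9$.

If $p\ge1/3$, the squared factor is at least $9$ and we are done.

Otherwise let $u=\log\frac{1-p}p\ge1$. Since $q\le p$, the squared factor is at least $(2+u)^2\ge9+6(u-1)$. On the other hand,

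$$H(p)\le3\log\tfrac32+\tfrac32\left(u+\log\tfrac32\right)=H(1/3)+\tfrac32(u-1).$$

The claim follows. ∎

## V. A Width Bound with a Non-Boolean Penalty

Fix $0<\varepsilon\le0.01$. Implicit constants in this section may depend on $\varepsilon$. Define

$$y(\mathscr L)=\ell+\tfrac12-\varepsilon+1.1\,(\ell-\omega).$$

We show that antichains in large lattices have density at most $\sqrt{2/(\pi y)}$. For the induction to close, the bound must also improve when $\bar g$ is far from zero.

Define an even function $J_0$ on $[-1,1]$ by $J_0(\pm1)=0$ and

$$J_0\left(\sqrt{2/\pi}\int_0^ze^{-u^2/2}\,du\right)=e^{-z^2/2}.$$

Differentiating twice gives $J_0''=-\pi/(2J_0)$. Put $J(\gamma)=J_0(\sqrt{1-\varepsilon}\,\gamma)$ and $\lambda=(1-\varepsilon)\pi/2$. On $[-1,1]$ the function $J$ is smooth and bounded away from zero, and $J(\gamma)>J_0(\gamma)$ for $\gamma\ne0$. Moreover,

$$J(0)=1,\qquad J''=-\lambda/J\le-\lambda,\qquad J(\gamma)\le1-\lambda\gamma^2/2.\tag{4}$$

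### A. Boolean Lattices

The base case follows from Lubell's averaging over maximal chains [14].

**Lemma V.1.** *For large $d$, every signing of $\mathscr Q_d$ satisfies $a\le\tau J(\bar g)$, where $\tau=\sqrt{2/(\pi(d+(1-\varepsilon)/2))}$.*

*Proof.* Let $X_0\subset\dots\subset X_d$ be a uniformly random maximal chain. Then $(a,\bar g)$ is the expectation of

$$\Big(\sum_jb_j1_A(X_j),\ \sum_jb_jg(X_j)\Big).$$

If the chain misses $A$, the first coordinate is zero. If it meets $A$ at level $j$, the pair is $(b_j,\gamma_j)$, where $\gamma_j=\sum_{i>j}b_i-\sum_{i<j}b_i$. Since $J$ is concave and positive, it suffices to prove $b_j\le\tau J(\gamma_j)$ for all $j$.

Suppose this fails along a sequence with $d\to\infty$. Put $r=d-2j$ and pass to a subsequence on which $|r|/\sqrt d\to z\in[0,\infty]$.

If $z>0$, the de Moivre–Laplace theorem gives $|\gamma_j|\to\gamma$ and $b_j/\tau\to J_0(\gamma)$ for some $\gamma\in(0,1]$. This contradicts $J_0(\gamma)<J(\gamma)$.

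If $z=0$, note that $|\gamma_j|$ is a sum of $|r|$ of the $b_i$, each at most $\sqrt{2/(\pi d)}$ by (1). Since $\ln J(\gamma)\sim-\lambda\gamma^2/2$ near zero,

$$\tau J(\gamma_j)\ge\sqrt{\frac2{\pi d}}\exp\left(-(1-\varepsilon+o(1))\frac{r^2+1/2}{2d}\right).$$

By (1), this exceeds $b_j$ for large $d$, again a contradiction. ∎

### B. General Lattices

In a smallest counterexample, the antichain must be spread evenly over intervals. Section IV then supplies a split whose gain from the concavity of $J$ outweighs its loss in size.

**Theorem V.2.** *For each $0<\varepsilon\le0.01$, every signing of every sufficiently large finite distributive lattice $\mathscr L$ satisfies*
$$a\le J(\bar g)\sqrt{\frac2{\pi\,y(\mathscr L)}}.$$
*In particular, $w(\mathscr L)\le|\mathscr L|\sqrt{2/(\pi\,y(\mathscr L))}$.*

*Proof.* For $C>0$, let

$$\Psi(y)=\max\left\{\sqrt{2/(\pi y)},\ Cy^{-0.505}\right\}.$$

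We find $C$ such that $a\le\Psi(y)J(\bar g)$ for all signings of all finite distributive lattices. This suffices, because $y\ge\ell$ and the first term of $\Psi$ dominates for large $y$.

We will show that a smallest counterexample has $\ell<\ell_0$, where $\ell_0$ depends on $\varepsilon$ but **not on $C$**. We can then choose $C$ so large that $\Psi(y)\min J\ge1$ whenever $\ell<\ell_0$, which leaves no counterexample.

So let $(\mathscr L,g)$ be a counterexample with $|\mathscr L|$ minimum, and write $\psi=\Psi(y(\mathscr L))$. Thus

$$a>\psi J(\bar g).\tag{5}$$

Asymptotic notation below refers to $\ell\to\infty$ and is uniform in $C$, $\mathscr L$ and $g$. Note that $y=\Theta(\ell)$ and $\psi=\Omega(\ell^{-1/2})$.

Every interval $K$ has $y(K)\ge y-2.1\log(1/\mu_K)$, because $\omega(K)\le\omega$. Also $\Psi$ is decreasing and $y^{0.505}\Psi(y)$ is nondecreasing. Since $2.1\cdot0.505<1.07$, minimality gives, for large $\ell$,

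$$a_K\le\psi\left(1+\frac{1.07\log(1/\mu_K)}y\right)J(g_K)\qquad\text{if }\ell^{-3}\le\mu_K<1.\tag{6}$$

*Step 1: The signing is $\ell^{-1/3}$-uniform.* By Lemma III.1, extend any given proper interval to a partition into at most $2\ell+1$ intervals. For each part $K$, put

$$\rho_K=\mu_K\big(\psi J(g_K)-a_K\big).$$

If $\mu_K\ge\ell^{-3}$, then (6) gives $\rho_K\ge-O(\mu_K\psi\log\ell/\ell)$. Otherwise $\rho_K\ge-\ell^{-3}$. So the negative $\rho_K$ have total absolute value $O(\psi\log\ell/\ell)$.

Expanding $J$ about $\bar g$ and using $J''\le-\lambda$ yields

$$\sum_K\rho_K+\big(a-\psi J(\bar g)\big)+\frac{\lambda\psi}2\sum_K\mu_K(g_K-\bar g)^2\le0.$$

The last two terms are nonnegative. Hence each of them is $O(\psi\log\ell/\ell)$, and so is $\sum_K|\rho_K|$. In particular, $\mu_K|g_K-\bar g|=O(\sqrt{\log\ell/\ell})$. As $J$ is Lipschitz,

$$\begin{aligned}\mu_K|a_K-a|&\le|\rho_K|+\psi\mu_K|J(g_K)-J(\bar g)|+|\psi J(\bar g)-a|\\&=O\big(\psi\sqrt{\log\ell/\ell}\big).\end{aligned}$$

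By (5), $\psi=O(a)$. So this is at most $\ell^{-1/3}a$ for large $\ell$.

*Step 2: Some $v$ has $\min\{p_v,1-p_v\}\ge\ell^{-3}$ and $q_v\le1/3$.* Suppose not. The sets

$$X=\{v:p_v>1-\ell^{-3}\},\qquad Y=\{v:p_v\ge\ell^{-3}\}$$

are ideals. Every $v\in Y\setminus X$ has $q_v>1/3$, and so $1/3<p_v<2/3$. If $u<v$ both lay in $Y\setminus X$, we would have $q_v\le p_u-p_v<1/3$. Hence $Y\setminus X$ is an antichain, and $K=[X,Y]$ is isomorphic to some $\mathscr Q_d$.

Each of the at most $2\omega$ conditions defining $K$ in Lemma III.1 fails on less than an $\ell^{-3}$ fraction of $\mathscr L$. Thus $\mu_K\ge1-2\ell^{-2}$. Since $d\le\omega\le\ell$, it follows that

$$y=d+\tfrac12-\varepsilon+O(\ell^{-2}),\qquad a=a_K+O(\ell^{-2}),\qquad\bar g=g_K+O(\ell^{-2}).$$

Lemma V.1 now gives $a\le\tau J(\bar g)+O(\ell^{-2})$. But $\sqrt{2/(\pi y)}-\tau=\Omega(\ell^{-3/2})$, contradicting (5).

*Step 3: This element shifts the mean sign.* Fix $v$ from Step 2. Write $p=p_v$, $q=q_v$ and $\Delta=g_{L^1}-g_{L^0}$. The lower bound on $\min\{p,1-p\}$ gives

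$$\frac{h(p)}{p(1-p)}=O(\log\ell).\tag{7}$$

We claim that

$$p(1-p)\Delta^2\ge(2.17-o(1))\,h(p)\,a^2.\tag{8}$$

Decompose

$$\Delta=(g_{L^1}-g_{M^1})+(g_{M^1}-g_{M^0})+(g_{M^0}-g_{L^0}).$$

The outer terms are nonnegative by Lemma IV.3. Applying (2) to the pairs $Z,Z+v$ shows that the middle term is at least $a_{M^0}+a_{M^1}$.

Suppose first that $q\ge\ell^{-1/4}$. Then $\xi=\ell^{-1/3}/q=o(1)$, and Step 1 with Lemma IV.3 gives

$$\Delta\ge a\left((1-\xi)\Big(2+\log\frac{p(1-p)}{q^2}\Big)-4\xi\right).$$

The logarithm is nonnegative, so Lemma IV.4 proves (8).

Suppose instead that $q<\ell^{-1/4}$. By duality assume $p\le1/2$. The sequence from $L^0$ to $M^0$ in Lemma IV.3 contains an interval $E$ with $\ell^{-1/4}\le\mu_E<2\ell^{-1/4}$. Both parts of that lemma then give

$$\Delta\ge g_E-g_{L^0}=\Omega(a\log\ell).$$

Together with (7), this proves (8).

*Step 4: The shift is too large.* Let $J^+$ be the maximum of $J$ on $[g_{L^0},g_{L^1}]$. This segment contains $\bar g$, and on it $J''\le-\lambda/J^+$. Averaging (6) over $L^0$ and $L^1$ gives

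$$\frac a\psi\le J(\bar g)-\frac{\lambda}{2J^+}\,p(1-p)\Delta^2+\frac{1.07\,J^+h(p)}y.$$

By (5),

$$p(1-p)\Delta^2<\frac{2.14\,(J^+)^2\,h(p)}{\lambda y}.$$

With (7), this shows $\Delta=o(1)$, so $J^+=(1+o(1))J(\bar g)$. Also (5) gives $a^2>2J(\bar g)^2/(\pi y)$. Therefore

$$p(1-p)\Delta^2<\left(\frac{2.14}{1-\varepsilon}+o(1)\right)h(p)\,a^2.$$

Since $2.14/0.99<2.162$, this contradicts (8) for large $\ell$. ∎

## VI. Applications of the Width Bound

### A. Exact Sperner and Erdős Theorems

A distributive lattice with at most $2^d$ elements, other than $\mathscr Q_d$, has $\omega\le d-1$. When its size is near $2^d$, this adds about $1.1$ or more to $y$. Parity costs the Boolean lattice at most $1$ on the same scale.

**Theorem VI.1.** *For every $k\ge1$ there is $d_0$ such that the following holds for $d\ge d_0$. Let $\mathscr L$ be a distributive lattice with $|\mathscr L|\le2^d$, and let $\mathcal F\subseteq\mathscr L$ contain no chain of $k+1$ elements. Then $|\mathcal F|\le\Sigma(d,k)$. Unless $\mathscr L\cong\mathscr Q_d$,*
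$$|\mathcal F|\le\left(1-\frac1{25d}\right)\Sigma(d,k).$$

*Proof.* For $\mathscr Q_d$ this is Erdős's theorem, so assume $\omega\le d-1$. Take $\varepsilon=1/(100k^2)$, and put $\sigma=\sqrt{2/(\pi d)}$ and $\kappa=(k^2-1)/3$.

For the $k$ largest binomial coefficients, the values $r=d-2j$ form a progression with difference $2$ and mean in $\{-1,0,1\}$. Their mean square is at most $\kappa+1$. By (1),

$$\Sigma(d,k)\ge k\sigma2^d\left(1-\frac{\kappa+1.5+o(1)}{2d}\right).\tag{9}$$

Suppose $|\mathcal F|>(1-\frac1{25d})\Sigma(d,k)$. Then $\ell\ge d-\log d$, so Theorem V.2 applies. We have

$$y\ge2.1\ell-1.1d+1.6-\varepsilon.$$

The ratio of $2^\ell$ to the square root of the right side increases with $\ell$ on $[d-\log d,d]$. Hence

$$N:=|\mathscr L|\sqrt{\frac2{\pi y}}\le\sigma2^d\left(1-\frac{1.6-\varepsilon-o(1)}{2d}\right).\tag{10}$$

Partition $\mathcal F$ into antichains $A_1,\dots,A_k$ by repeatedly removing its minimal elements. Let $g_i$ be the canonical signing of $A_i$, with mean $\bar g_i$. Each $|A_i|$ is at most $N$, so our assumption forces $|A_i|\ge(1-o(1))\sigma2^d$ for every $i$.

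Every member of $A_{i+1}$ lies strictly above a member of $A_i$. So $g_i=1$ wherever $g_{i+1}\ge0$, which gives $g_i-g_{i+1}\ge1_{A_i}+1_{A_{i+1}}$ pointwise. Since $|\mathscr L|\le2^d$, we obtain $\bar g_i-\bar g_{i+1}\ge(2-o(1))\sigma$. Therefore

$$\sum_i\bar g_i^2\ge\frac1k\sum_{i<j}(\bar g_i-\bar g_j)^2\ge(1-o(1))\,k\kappa\sigma^2.$$

Theorem V.2, (4) and (10) now give

$$|\mathcal F|\le N\sum_i\Big(1-\frac\lambda2\bar g_i^2\Big)\le k\sigma2^d\left(1-\frac{\kappa+1.6-\varepsilon(\kappa+1)-o(1)}{2d}\right).$$

As $\varepsilon(\kappa+1)\le0.01$, comparison with (9) yields

$$|\mathcal F|\le\left(1-\frac{0.045-o(1)}d\right)\Sigma(d,k).$$

This contradicts our assumption for large $d$. ∎

### B. Lattices of Arbitrary Size

Let $W(R)$ be the largest width of a distributive lattice with at most $R$ elements. Between powers of two, we adjust the size of a Boolean lattice with small factors that add only bounded excess variance.

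**Theorem VI.2.** *There is a constant $c_0$ such that, for all sufficiently large $R$,*
$$\sqrt{\frac2{\pi(\log R+c_0)}}\le\frac{W(R)}R\le\sqrt{\frac2{\pi(\log R+0.49)}}.$$
*The lower bound is witnessed by a single rank level.*

*Proof.* The upper bound follows from Theorem V.2 with $\varepsilon=0.01$, since $R/\sqrt{\log R+0.49}$ is eventually increasing and tends to infinity.

For the lower bound, let $d=\lfloor\log R\rfloor$ and start with $\theta=R/2^d\in[1,2)$. For $j=1,\dots,\lceil\log d\rceil$, if $\theta\ge1+2^{-j}$, put $j$ into a set $I$ and divide $\theta$ by $1+2^{-j}$. After step $j$ we have $1\le\theta<1+2^{-j}$, because $1+2^{1-j}<(1+2^{-j})^2$.

Let $\mathscr T_j$ be $\mathscr Q_j$ with a new bottom element, which is again distributive. Put

$$e=d-\sum_{j\in I}j,\qquad\mathscr L'=\prod_{j\in I}\mathscr T_j,\qquad\mathscr L=\mathscr L'\times\mathscr Q_e.$$

Then $R/(1+1/d)\le|\mathscr L|\le R$ and $d-e=O(\log^2d)$.

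The rank of a uniform element of $\mathscr T_j$ has variance at most $j/4+2^{-j}(j/2+1)^2$. The second terms are summable, so the rank $Z$ of a uniform element of $\mathscr L'$ satisfies $4\operatorname{Var}Z\le d-e+O(1)$.

Consider the level $i$ of $\mathscr L$ nearest to $\mathbb EZ+e/2$, and let $r=e-2(i-Z)$. Then $|r|=O(\log^2d)$ and $\mathbb Er^2\le d-e+O(1)$. By (1) and Jensen's inequality, this level has density

$$\mathbb E\left[2^{-e}\binom e{i-Z}\right]\ge\sqrt{\frac2{\pi e}}\exp\left(-\frac{d-e+O(1)}{2e}\right)=\sqrt{\frac2{\pi d}}\,\big(1-O(1/d)\big).$$

Multiplying by $|\mathscr L|$ proves the lower bound. ∎

Together the two theorems give $W(2^d-1)=(1-\Theta(1/d))\,W(2^d)$. So the gap in Theorem VI.1 has the right order for $k=1$.

Now let $n(c)$ be the least integer such that every finite distributive lattice of width $w\ge n(c)$ has at least $cw$ elements. Its existence is the theorem of Kahn and Saks. Determining it up to a constant factor requires the bounded additive terms in Theorem VI.2.

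**Corollary VI.3.** *As $c\to\infty$, $n(c)=\Theta(2^{2c^2/\pi}/c)$.*

*Proof.* By Theorem VI.2, for large $c$ every distributive lattice with $|\mathscr L|<cw$ has $|\mathscr L|<2^{2c^2/\pi}$. The same theorem then bounds its width by $O(2^{2c^2/\pi}/c)$. Conversely, for $R=\lfloor2^{2c^2/\pi-c_0-1}\rfloor$ it supplies a lattice with at most $R$ elements and width greater than $R/c$. ∎

### C. The Limits of Slicing

A *level* of a slice is a set on which a given strictly increasing function, such as the rank or $|S|$, takes a given value. Suppose the slice is known, and $B$ is an arbitrary black-box predicate promised to be false outside $k$ given levels. The case $k=1$ is an equilevel predicate of known level. We count only evaluations of $B$, not the cost of enumeration.

**Corollary VI.4.** *Fix $k$ and let $d$ be sufficiently large. Over slices with at most $2^d$ cuts, the worst-case number of evaluations that a deterministic algorithm needs to decide whether some cut satisfies $B$ is exactly $\Sigma(d,k)$. Only slices isomorphic to $\mathscr Q_d$ require this many. For $k=1$ and slices with at most $R$ cuts, the worst case is $R\sqrt{2/(\pi(\log R+\Theta(1)))}$ as $R\to\infty$.*

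*Proof.* Evaluating $B$ on the given levels suffices. It is also necessary when every answer is false, since any cut left unevaluated there could be the only solution. The union of $k$ levels has no chain of $k+1$ cuts, so Theorems VI.1 and VI.2 give the upper bounds and uniqueness. Example III.2 realizes the matching lattices as networks, with rank equal to $|S|-1$. ∎

Theorem VI.1 also limits what a better choice of slice can achieve. If $d$ is large and an equilevel predicate holds on at least $\binom d{\lfloor d/2\rfloor}$ min-cuts, then every regular predicate that retains all these solutions retains at least $2^d$ min-cuts.

## VII. Conclusion

For black-box equilevel predicates of known level, the $R$ evaluations made by the slicing algorithm of [2] can be reduced in the worst case by a factor of about $\sqrt{(\pi/2)\log R}$, and no further. At large powers of two, the hardness network of [2] is exactly the worst case, and its lattice is the only one.

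We have not computed the threshold $d_0$ in Theorem VI.1, and the proof makes it very large. Whether $|\mathcal F|\le\Sigma(d,k)$ holds for all $d$ and $k$ remains open.
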